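# Near-Optimal Multi-Task Reinforcement Learning with Representation Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task reinforcement learning (RL) in which the Markov decision processes (MDPs) of $M$ players are linear in an unknown $k$-dimensional subspace of known $d$-dimensional features. Each player has its own simulator and the same budget. We assume neither diverse tasks nor well-shaped features. For constant rank and horizon, we show that the number of samples per player needed to reach a small average error $\epsilon$ is
$$\tilde\Theta\Big(\big(1+d^{5/4}/\sqrt M+d^2/M\big)/\epsilon^2\Big).$$
In particular, about $d^{5/2}$ tasks are necessary and sufficient to learn as fast as if the representation were known. For general $k$, our bounds differ only by a factor $k^{1/4}$ in the middle term.

## 1 Introduction

A robot in a fleet, or a treatment policy for one patient, can gather little data of its own. When many such agents learn related tasks side by side, they may be able to discover together which features matter, and then solve a much smaller problem each.

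Zhang and Wang [1] quantified the value of such sharing for tabular MDPs with nearby parameters, and asked about transfer under function approximation. The standard model for this is a shared linear representation [2, 3]. For a constant horizon, a player working alone needs about $d^2/\epsilon^2$ samples, and a player who is told the representation needs about $k^2/\epsilon^2$. The general guarantee of Hu et al. [2] gives $(dk+kd^2/M)/\epsilon^2$ per player, which stays linear in $d$ however many tasks there are. The known lower bounds correspond to $(k^2+kd^2/M)/\epsilon^2$. They have been matched, in regret form, for bandits on the Euclidean ball with diverse tasks [4]. Without such assumptions, what does it cost to not know the representation, and how many tasks remove that cost?

We show that neither of these two rates is the answer.

1. We design an algorithm that needs $\tilde O\big((k^2+(kd)^{5/4}/\sqrt M+kd^2/M)/\epsilon^2+d\big)$ simulator calls per player for constant horizon, for every feature map. Its main step turns a feature that is barely informative about the representation into a more informative one, whatever the shape of the feature set.

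2. We prove a lower bound of $\tilde\Omega\big((k^2+kd^{5/4}/\sqrt M+kd^2/M)/\epsilon^2\big)$. The middle term is new, and it already appears in bandits with one fixed, finite action set.

3. We deduce that the regret rate $Mk\sqrt T+d\sqrt{kMT}$ of [4] is unattainable for general fixed action sets. For $k=1$ and $T\ge d^2$ we determine the minimax regret, which is $\tilde\Theta\big((M+M^{3/4}d^{5/8}+d\sqrt M)\sqrt T\big)$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. Throughout, $k\le\min(d,M)$.

**Multi-task RL in episodic MDPs.** Player $p\in[M]$ faces a layered MDP with finite state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ and finite action space $\mathcal A$. Its transition kernel is $\mathbb P_p$, and its rewards lie in $[-1,1]$ with mean $R_p$. The players share $\mathcal S$, $\mathcal A$ and a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. None of our bounds depends on $|\mathcal S|$ or $|\mathcal A|$.

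**Interaction process.** There are $T$ rounds. In each round, every player submits one pair $(s,a)$ to its own simulator, receives a reward and a next state, and shares them with the others. At the end, player $p$ outputs a policy $\pi_p$.

**Performance metric.** Let $V_{0,p}^\pi$ be the expected return of $\pi$ for player $p$, and $V^\star_{0,p}$ its maximum. The average error is
$$\mathrm{Err}=\frac1M\sum_{p=1}^M\big(V^\star_{0,p}-V^{\pi_p}_{0,p}\big).$$
With $H=1$ and one state, this is the concurrent linear bandit of [2–4] with a common fixed action set. In that case $\mathrm{Reg}(T)$ denotes the regret summed over players and rounds.

**Notion of similarity.**

**Definition 1.** The MDPs *share a rank-$k$ representation* if for every $h$ there is a $k$-dimensional subspace $B_h\subseteq\mathbb R^d$ with the following property. For every $p$ and every $f:\mathcal S_{h+1}\to[-(H-h),H-h]$, there is $\theta\in B_h$ such that $R_p+\mathbb P_pf=\langle\phi,\theta\rangle$ on $\mathcal S_h\times\mathcal A$. Here $\mathcal S_{H+1}$ is a single terminal state.

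This covers linear MDPs whose true features are an unknown $k$-dimensional projection of $\phi$. Both rewards and transitions may differ across players.

**The estimation problem.** Each layer gives an instance of the following problem. We know a finite set $\Phi\subset\mathbb R^d$. The unknown vectors $\theta_1,\dots,\theta_M$ span at most $k$ dimensions. When player $p$ queries $x\in\Phi$, it receives an independent value in $[-1,1]$ with mean $\langle x,\theta_p\rangle$. Let
$$\mathcal K=\mathrm{conv}(\pm\Phi),\qquad \|\theta\|_*=\max_{x\in\mathcal K}\langle x,\theta\rangle .$$
The goal is to estimate the $\theta_p$ in $\|\cdot\|_*$. We may assume that $\Phi$ spans $\mathbb R^d$, since otherwise we can reduce $d$ and, if necessary, $k$.

## 3 Algorithm

We first describe Probe-Amplify (Algorithm 1), which solves the estimation problem with $\tilde O(n)$ queries per player, for a given $n\ge d$.

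**Measurements.** By Lemma 1, we can choose *design points* $x_1,\dots,x_{2d}\in\Phi$ and coordinates such that
$$\frac1{2d}\sum_i x_ix_i^\top=I,\qquad |x|^2\le 2d\quad\text{for all }x\in\mathcal K. \tag{1}$$
Let $\Theta=\sqrt n\,[\theta_1,\dots,\theta_M]\in\mathbb R^{d\times M}$. To *measure $x\in2\mathcal K$ with variance $J\le 2d$* is to obtain $\Theta^\top x+\sqrt J\eta$, where $\eta\sim N(0,I_M)$. By Lemma 2 this can be simulated with $\tilde O(n/J)$ queries per player. Measuring all design points with variance $2d$ and applying least squares gives $Y=\Theta+\Xi$, where $\Xi$ has independent standard normal entries.

A measurement $u$ is a noisy vector from the row space of $\Theta$. We look for $\tilde O(k)$ points, called *probes*, whose measurements nearly span this space. A typical design point may see only a $d^{-1/2}$ fraction of the signal, so $u$ can be almost pure noise. Even then, $Yu$ points weakly toward a better probe. On the Euclidean ball one could measure $Yu/|Yu|$ next, as in the power method. A general $\mathcal K$ need not contain a comparable vector.

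**Splitting the feature space.** We use the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [14, 15]. For every symmetric convex body $\mathcal K\subset\mathbb R^d$ with norm $\|\cdot\|_{\mathcal K}$, there is a positive definite $Q$ such that, for $g\sim N(0,I_d)$,
$$\mathbb E\|Qg\|_{\mathcal K}\le\tfrac12,\qquad \mathbb E\|Q^{-1}g\|_*=O(d\ln 2d). \tag{2}$$
(The usual statement has an invertible map and its inverse transpose. Polar decomposition gives this form.)

Let $\Lambda=\{2^{-i}: i\ge0,\ 2^{-4i}\ge k/d\}$. For $\lambda\in\Lambda$, let $E_\lambda$ be the span of the eigenvectors of $Q$ with eigenvalue at least $\lambda$. Denote its projector by $P_\lambda$ and its dimension by $d_\lambda$. Inside $E_\lambda$, the body $\mathcal K$ contains Gaussian noise of scale $\lambda$. On the orthogonal complement, it has small Gaussian width.

**Certifying a probe.** For $v\in\mathbb R^M$ and $x\in\mathcal K_\lambda:=(\mathcal K\cap E_\lambda)+\lambda^2\mathcal K$, define
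$$\mathrm{LCB}_\lambda(x,v)=\langle x,Yv\rangle-|v|\Big(\frac{|P_\lambda x|^2}{2\lambda}+\frac{\lambda d_\lambda}2+2L_1\lambda^3d\Big).$$
This is a lower confidence bound on $\langle x,\Theta v\rangle$. The first summand of $\mathcal K_\lambda$ lets a probe follow the noise, whose contribution is then predictable and is subtracted. The second summand lets it follow the signal. The parameters $L_1=\tilde\Theta(1)$ and $\gamma^2=\tilde\Theta(k\sqrt{kM})$ are fixed in Appendix B.

> **Algorithm 1: Probe-Amplify**
>
> 1. Obtain $Y$.
> 2. Select $\tilde O(k)$ initial probes by Lemma 3. Measure each with variance $k$, and let the results be the columns of $U$.
> 3. While there are $\lambda\in\Lambda$, $x\in\mathcal K_\lambda$ and a unit vector $a$ with
> $$\mathrm{LCB}_\lambda(x,Ua)\ \ge\ 2\,\big|(U^\top U-kM\,I)a\big|+4\gamma^2,$$
> measure $x$ with variance $k$ and append the result to $U$.
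> 4. Obtain a fresh copy $Y'$ of $Y$. Output the columns $\hat\theta_p$ of $n^{-1/2}Y'P_U$, where $P_U$ projects onto the column span of $U$.

**From estimates to policies.** Set $\hat V_p=0$ on $\mathcal S_{H+1}$. For $h=H,\dots,1$, run Algorithm 1 on $\Phi=\phi(\mathcal S_h\times\mathcal A)$, answering the query $(s,a)$ with $(r+\hat V_p(s'))/H$. Let $\hat Q_p=H\langle\phi,\hat\theta_p\rangle$, let $\pi_p$ be greedy for $\hat Q_p$, and let $\hat V_p$ be $\max_a\hat Q_p$ clipped to $[-(H-h+1),H-h+1]$.

## 4 Performance guarantees

Our bounds are stated in terms of
$$D_+=k^2+\frac{(kd)^{5/4}}{\sqrt M}+\frac{kd^2}M,\qquad D_-=k^2+\frac{k\,d^{5/4}}{\sqrt M}+\frac{kd^2}M .$$

### 4.1 Upper bounds

**Theorem 1 (Estimation).** For every $\Phi$ and $n\ge d$, with probability $1-\delta$, Algorithm 1 makes $\tilde O(n)$ queries per player and satisfies
$$\frac1M\sum_p\|\hat\theta_p-\theta_p\|_*^2\le\tilde O(D_+/n).$$

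**Theorem 2 (Sample complexity).** If the MDPs share a rank-$k$ representation, then $T=\tilde O(H^5D_+/\epsilon^2+Hd)$ rounds suffice for $\mathrm{Err}\le\epsilon$ with probability $1-\delta$.

We always have $D_+=O(dk+kd^2/M)$, the rate implied by [2]. For large $M$, Theorem 2 improves that rate by a factor $d/k$.

**Theorem 3 (Regret for rank one).** In the bandit case with $k=1$, for every action set there is an algorithm with
$$\mathbb E[\mathrm{Reg}(T)]\le\tilde O\Big(\big(M+M^{3/4}d^{5/8}+d\sqrt M\big)\sqrt T+Md\Big).$$

### 4.2 Lower bounds

**Theorem 4.** For all $d,k,M,T,H$ there is a feature map such that every algorithm has
$$\mathbb E[\mathrm{Err}]\ge\tilde\Omega\Big(\min\big\{1,\sqrt{D_-/T}\big\}\Big)$$
on some MDPs that share a rank-$k$ representation. In the bandit case, every algorithm has, on some instance,
$$\mathbb E[\mathrm{Reg}(T)]\ge\tilde\Omega\Big(\min\Big\{MT,\ \big(Mk+M^{3/4}d^{5/8}\sqrt k+d\sqrt{kM}\big)\sqrt T\Big\}\Big).$$

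The hard instance has about $e^{\sqrt d}$ random actions. This is too many to test them all, and too few to imitate the power method.

For constant $k$ and $H$, and $\epsilon\le d^{-1/2}$, Theorems 2 and 4 match and give three regimes.

| Number of tasks | Optimal samples per player |
|---|---|
| $M\le d^{3/2}$ | $\tilde\Theta\big(d^2/(M\epsilon^2)\big)$ |
| $d^{3/2}\le M\le d^{5/2}$ | $\tilde\Theta\big(d^{5/4}/(\sqrt M\epsilon^2)\big)$ |
| $M\ge d^{5/2}$ | $\tilde\Theta(1/\epsilon^2)$ |

For general $k$ we have $D_+\le k^{1/4}D_-$. The two agree up to constants when $M\le d^{3/2}/k^{1/2}$ or $M\ge d^{5/2}/k^{3/2}$.

## 5 Related Work

**Representation transfer in bandits.** Yang et al. [3] introduced the concurrent model and proved the regret lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. It is matched on the ball in [4], using a diversity condition (see [5]). Hu et al. [2] obtain $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ and allow the action sets to change adversarially, which our upper bounds do not. Duong et al. [5, 6] drop diversity for tasks that arrive one after another. Du et al. [7] study pure exploration with diverse tasks.

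**Multi-task RL.** Zhang and Wang [1] treat the tabular case. The RL result of [2] is online and needs no simulator. Lu et al. [8] use a simulator, with guarantees that depend on a coverage parameter. Guo and Moothedath [9] consider low-rank rewards.

**Techniques.** Adaptive amplification of a weak correlation on the ball appears in bandit phase retrieval [11] and in noisy power methods [12, 13]. Terms of order $M^{-1/2}$ are familiar from passive subspace estimation at low signal strength [20]. Our initialization adapts the repeated halving of [16], and our noise conversion is a rejection kernel in the spirit of [17]. Planning through uniform-norm regression follows [10].

## 6 Conclusion and Future Directions

For bounded rank and horizon, we have determined how the sample complexity of representation transfer depends on the dimension, the number of tasks and the accuracy. The speedup is linear in $M$ up to $d^{3/2}$ tasks, grows as $\sqrt M$ up to $d^{5/2}$ tasks, and then stops.

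Several gaps remain. We do not know whether the factor $k^{1/4}$ is needed, and we have not optimized the dependence on $H$ or the additive term $Hd$. Our algorithm is not claimed to be computationally efficient. Finally, our regret bounds match only for $k=1$. For larger $k$, and for RL without a simulator, each player must explore its own subset of the features, whereas Algorithm 1 uses a common set.

## Appendix A. Additional Definitions Used in the Proofs

Let $L$ be a large constant times $\ln(2dMn/\delta)$ in Appendix B, and a large constant times $\ln(2dMT)$ in Appendix C. We write $f\lesssim g$ if $f\le L^cg$ for an absolute constant $c$, and likewise for matrices in the semidefinite order. The constant $C$ is chosen last, so the hidden exponents $c$ never depend on it.

We use Gaussian concentration, Chevet's inequality and the matrix Bernstein inequality [18], together with two further facts.

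**(F1)** If $G$ is an $m\times r$ standard Gaussian matrix, then with probability $1-2e^{-t}$ we have $\|G^\top G-mI\|=O\big(\sqrt{m(r+t)}+r+t\big)$ [18].

**(F2)** If a martingale $X_t$ in Euclidean space starts at $0$ and has increments bounded in norm by predictable $c_t$, then [19, Theorem 3.2] gives
$$\Pr\Big(\exists t:\ |X_t|\ge a,\ \textstyle\sum_{\tau\le t}c_\tau^2\le V\Big)\le2e^{-a^2/4V}.$$

## Appendix B. Proof of the Upper Bounds

**Proof outline.** Section B.1 justifies the measurement model, and B.2 constructs the initial probes. Section B.3 shows that LCB is valid and nearly attained. Section B.4 shows that the loop is short and stops only when $U$ nearly spans the row space of $\Theta$. Section B.5 concludes.

Let $\Pi$ be the projector onto the row space of $\Theta$. Note that $|\Theta^\top x|\le2\sqrt{nM}$ on $2\mathcal K$. "With high probability" means with failure probability at most $\delta/10$.

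### B.1 Measurements

**Lemma 1.** There are design points and coordinates satisfying (1).

*Proof.* Choose $2d$ points of $\Phi$, with repetition, to maximize $\det\Sigma$, where $\Sigma=\sum_ix_ix_i^\top$. Write $\ell(x)=x^\top\Sigma^{-1}x$. Replacing $x_i$ by $x\in\Phi$ multiplies the determinant by
$$(1-\ell(x_i))(1+\ell(x))+(x_i^\top\Sigma^{-1}x)^2\le1.$$
Summing over $i$ gives $d(1+\ell(x))+\ell(x)\le2d$, so $\ell(x)\le1$. Now change coordinates so that $\Sigma=2dI$. ∎

**Lemma 2.** Let $x\in2\mathcal K$ and $q>0$. With $O\big((1+q)\ln^4\frac{2+q}{\delta'}\big)$ queries, player $p$ can produce a variable within total variation $\delta'$ of $N(\langle x,\theta_p\rangle,1/q)$.

*Proof.* By querying random signed points of $\Phi$, the player can draw independent $y_1,y_2,\ldots\in[-1,1]$ with mean $\mu=\langle x/2,\theta_p\rangle$. Let $\ell$ be an integer, put $a=1/(8\ell)$, and expand
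$$e^{a\mu t-a^2\mu^2/2}=\sum_{j\ge0}c_j(t)\mu^j .$$
For $|t|\le\ell$ and complex $|\mu|\le4$, the left side has modulus at most $2$. Cauchy's estimate gives $|c_j(t)|\le2\cdot4^{-j}$. Hence $F=1+\sum_{j=1}^\ell c_j(t)\,y_1\cdots y_j$ lies in $[0,2]$, and its mean is within $4^{-\ell}$ of the left side.

Draw $t\sim N(0,1)$ and, if $|t|\le\ell$, accept it with probability $F/2$. The accepted sub-density is within $e^{-\Omega(\ell)}$ in $L^1$ of half the density of $N(a\mu,1)$. So at most $\ell$ independent trials produce $N(a\mu,1)$ up to total variation $e^{-\Omega(\ell)}$. Average $\lceil4q/a^2\rceil$ such outputs, multiply by $2/a$, and add Gaussian noise to reach variance $1/q$. It suffices to take $\ell=O(\ln\frac{2+q}{\delta'})$. ∎

By coupling, we may now treat all measurements as exactly Gaussian. Suppose $U=Z+\sqrt J\eta$ collects $r\lesssim k$ measurements of variance $J$, where $Z$ is the noiseless part. Since $M\ge k$, (F1) gives, with probability $1-4e^{-t}$ for any $t\lesssim k$,
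$$\|\Pi U-Z\|^2\lesssim Jk,\qquad \big\|U^\top U-JM\,I-(\Pi U)^\top\Pi U\big\|\lesssim J\sqrt{kM}. \tag{3}$$
Both left sides depend only on $\eta$. So (3) holds even if the measured points are chosen adaptively.

### B.2 Initial probes

**Lemma 3.** With high probability, $\tilde O(n)$ queries per player suffice to select a set $I$ of $O(kL^2)$ design points such that, with $z_i=\Theta^\top x_i$,
$$k\,\Theta^\top\Theta\ \lesssim\ \sum_{i\in I}z_iz_i^\top+k\sqrt{kM}\,I_M .$$

*Proof.* Let $I_0=[2d]$, and let $I_{\ell+1}$ keep each element of $I_\ell$ independently with probability $1/2$. Put $J_\ell=2d/2^\ell$, and let $\ell^*$ be the last level with $J_\ell\ge k$. With high probability $|I_\ell|=O(LJ_\ell)$ for all $\ell\le\ell^*$. At level $\ell$, measure all points of $I_\ell$ with variance $J_\ell$. This costs $\tilde O(n)$ queries per player.

Apply (3) with a union bound over subsets of $I_\ell$ of size $O(kL)$. For a suitable $\tau_\ell=\tilde\Theta(J_\ell\sqrt{kM})$, on every such subset the observable matrix $U^\top U-J_\ell M\,I+\tau_\ell I$ lies between $\frac12$ and $2$ times $Z^\top Z+\tau_\ell I$. The same then holds for their Schur complements.

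For $F\subset I_\ell$, let $A_F=\sum_{j\in F}z_jz_j^\top+\tau_\ell I_M$. On the set $F\cup\{i\}$, the true Schur complement at $i$ equals $\tau_\ell(1+z_i^\top A_F^{-1}z_i)$. Starting from $F=\emptyset$, keep adding any $i$ whose observed complement is at least $4\tau_\ell$. Each addition at least doubles $\det A_F$. The $z_i$ span at most $k$ dimensions and have norm at most $\sqrt{nM}$, so there are $O(kL)$ additions. The final set $F_\ell$ satisfies $z_i^\top A_{F_\ell}^{-1}z_i\le7$ for all $i\in I_\ell$.

Let $\Sigma_\ell=J_\ell^{-1}\sum_{i\in I_\ell}z_iz_i^\top$. Then $\Sigma_0=\Theta^\top\Theta$, and $\Sigma_{\ell+1}$ has conditional mean $\Sigma_\ell$. Whiten by $\Sigma_\ell+L^3A_{F_\ell}/J_\ell$. The summands of $\Sigma_{\ell+1}$ then have norm $O(L^{-3})$ and total mean at most $I_M$, so matrix Bernstein bounds the deviation by $O(1/L)$. Therefore
$$\Sigma_\ell\preceq(1+O(1/L))\,\Sigma_{\ell+1}+O(L^2)\,A_{F_\ell}/J_\ell .$$
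Iterate over the at most $L$ levels, use $J_\ell\ge k$, and take $I=I_{\ell^*}\cup\bigcup_\ell F_\ell$. ∎

### B.3 A clean event and the confidence bound

Let $r$ be a large constant times $kL^2$. Draw in advance the noise vectors $\eta_1,\dots,\eta_r$ of the first $r$ columns of $U$. Let $W$ be the span of these vectors and the row space of $\Theta$. Then $\dim W\lesssim k$, the subspace $W$ is independent of $\Xi$, and $W$ contains the first $r$ columns of $U$ whichever probes are chosen.

Write $S=\Pi U$, $A=SS^\top+\gamma^2I_M$ and $\hat G=U^\top U-kM\,I$. By (3), (F1) and Lemma 3, we can fix $\gamma^2=\tilde\Theta(k\sqrt{kM})$ and $\Gamma^2=\tilde\Theta(kM)$ so that, with high probability, as long as $U$ has at most $r$ columns,
$$\sqrt k\,|\Pi\eta_j|\le\gamma,\qquad\|\hat G-S^\top S\|\le\gamma^2,\qquad\|U-S\|\le\Gamma,\qquad k\,\Theta^\top\Theta\lesssim A. \tag{4}$$
The last bound uses $ZZ^\top\preceq2SS^\top+2\|S-Z\|^2I_M$.

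**Lemma 4.** For a suitable $1\le L_1\lesssim1$, with high probability the following hold for all $v\in W$ and $\lambda\in\Lambda$.

1. $\mathrm{LCB}_\lambda(x,v)\le\langle x,\Theta v\rangle$ for all $x\in\mathcal K_\lambda$.
2. Some $x\in\mathcal K_\lambda$ has $\mathrm{LCB}_\lambda(x,v)\ge\lambda^2\|\Theta v\|_*-7L_1\lambda^3d\,|v|-2\sqrt{L_1k}\,|\Theta v|$.

*Proof.* By homogeneity take $|v|=1$. Write $g=\Xi v$ and $P=P_\lambda$. The definition of $\Lambda$ gives $k\le\sqrt{dk}\le\lambda^2d$. We first claim that, uniformly over $v$:

- (a) $\big||Pg|^2-d_\lambda\big|\le L_1\lambda^2d$;
- (b) $|\langle Pg,b\rangle|\le\sqrt{L_1k}\,|b|$ for all $b$ in the column space of $\Theta$;
- (c) $\|(I-P)g\|_*\le L_1\lambda d$;
- (d) some $y\in\mathcal K\cap E_\lambda$ has $|y-\lambda Pg|\le\lambda\sqrt{L_1k}$.

The restriction of $\Xi$ to $W$ is a standard Gaussian matrix, so (a) and (b) follow from (F1).

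For (c), note that $I-P\preceq\lambda^2Q^{-2}$. Expected norms of centered Gaussian vectors are monotone in the covariance. So for fixed $v$, (2) gives $\mathbb E\|(I-P)g\|_*\lesssim\lambda d$. By (1), Chevet's inequality and concentration, the supremum over $v$ adds only $\lesssim\sqrt{dk}\le\lambda d$.

For (d), note that $\lambda^2P\preceq Q^2$. So for fixed $v$, (2) and Markov's inequality give $\lambda Pg\in\mathcal K$ with probability at least $1/2$. The distance from $\lambda Pg$ to $\mathcal K\cap E_\lambda$ is $\lambda$-Lipschitz in $g$. It therefore exceeds $\lambda t$ with probability at most $e^{-t^2/2}$. Take a union bound over a $d^{-1/2}$-net of the unit sphere of $W$. The net has log-cardinality $\lesssim k$, and $\|\Xi|_W\|\lesssim\sqrt d$. This proves (d).

Now complete the square:
$$\mathrm{LCB}_\lambda(x,v)-\langle x,\Theta v\rangle=-\frac{|Px-\lambda Pg|^2}{2\lambda}+\frac\lambda2\big(|Pg|^2-d_\lambda\big)+\langle x,(I-P)g\rangle-2L_1\lambda^3d .$$
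For $x\in\mathcal K_\lambda$, (a) and (c) bound the two middle terms by $\frac32L_1\lambda^3d$ in total absolute value. This proves item 1.

For item 2, let $x^\star\in\mathcal K$ attain $\|\Theta v\|_*$, and take $x=y+\lambda^2x^\star$. By (d) and (1), the first term on the right is at least $-\lambda L_1k-2\lambda^3d\ge-3L_1\lambda^3d$. By (b) and (d), $\langle x,\Theta v\rangle\ge\lambda^2\|\Theta v\|_*-2\sqrt{L_1k}\,|\Theta v|$. ∎

From now on we assume (4) and the conclusions of Lemma 4.

### B.4 Analysis of the loop

**Lemma 5.** Step 3 adds $O(kL)$ probes. In particular, $U$ never reaches $r$ columns.

*Proof.* Suppose $(\lambda,x,a)$ is accepted, and put $\nu=|S^\top Sa|+\gamma^2$. Lemma 4 and (4) give
$$\langle\Theta^\top x,Sa\rangle=\langle x,\Theta Ua\rangle\ge2|\hat Ga|+4\gamma^2\ge2\nu .$$
The new column $z$ of $S$ is within $\gamma$ of $\Theta^\top x$, and $\gamma|Sa|\le\nu$. Hence $\langle z,Sa\rangle\ge\nu$. Also
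$$(Sa)^\top A(Sa)=|S^\top Sa|^2+\gamma^2|Sa|^2\le\nu^2 .$$
By Cauchy–Schwarz, $z^\top A^{-1}z\ge1$, so $\det A$ at least doubles. Since $S$ has rank at most $k$, we always have $1\le\det(A/\gamma^2)\le(1+9rnM)^k$. ∎

**Lemma 6.** Let $R^2=L^C\big(kM+d^{5/4}k^{1/4}\sqrt M+d^2\big)$. When the loop stops, $|(I-P_U)\Theta^\top x|^2=O(LR^2)$ for every $x\in\mathcal K$.

*Proof.* Let $z=\Theta^\top x$. The columns of $U-S$ are orthogonal to the row space of $\Theta$, so
$$|(I-P_U)z|^2\le\min_a\big\{|z-Sa|^2+\Gamma^2|a|^2\big\}=\Gamma^2z^\top(SS^\top+\Gamma^2I_M)^{-1}z. \tag{5}$$
Split the row space according to the singular values of $S$. There is one block for values below $\gamma$, including zero, and there are $O(L)$ blocks for values in $[s,2s)$, with $s=\gamma,2\gamma,\dots$. Let $\zeta$ be the length of the component of $z$ in a block. By (4) and (1), every unit vector $e$ in that block satisfies
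$$|\Theta e|\lesssim s/\sqrt k,\qquad\text{and so}\qquad\zeta\lesssim s\sqrt{d/k}, \tag{6}$$
where $s=\gamma$ for the bottom block. For that block, $\zeta^2\lesssim d\sqrt{kM}$, so $\zeta\le R$. By (5), it remains to show that $\zeta\le R\max(1,s/\Gamma)$ for the other blocks.

Suppose this fails for some block. Choose a unit vector $a$, in the span of its right singular vectors, such that $Sa$ points along the component of $z$. Put $v=Ua$. Then
$$\|\Theta v\|_*\ge\langle z,Sa\rangle\ge s\zeta,\qquad|v|\le2s+\Gamma,\qquad\sqrt k\,|\Theta v|\lesssim s^2,\qquad2|\hat Ga|+4\gamma^2\le14s^2 .$$
Also $\zeta/s\ge R/\Gamma\gtrsim L^{C/2}$. Let $\lambda_0=s\zeta/(14L_1d|v|)$.

If $s\ge\Gamma$, then $\lambda_0\gtrsim\zeta/d\ge L^{C/2}$, so $\lambda_0\ge1$. If $s<\Gamma$, then (6) gives
$$\lambda_0\gtrsim\frac{s\zeta}{d\sqrt{kM}}\gtrsim\frac{\zeta^2}{d^{3/2}\sqrt M}\ge L^C\Big(\frac kd\Big)^{1/4},\qquad\frac{\lambda_0^2\zeta}s\gtrsim\frac{s\zeta^3}{d^2kM}\gtrsim\frac{\zeta^4}{d^{5/2}k^{1/2}M}\ge L^{2C}.$$
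In both cases $\Lambda$ contains some $\lambda$ between $\frac12\min(1,\lambda_0)$ and $\min(1,\lambda_0)$, and $\lambda^2\zeta/s\gtrsim L^{C/2}$. By item 2 of Lemma 4, some $x'\in\mathcal K_\lambda$ satisfies
$$\mathrm{LCB}_\lambda(x',v)\ge\tfrac12\lambda^2s\zeta-2\sqrt{L_1k}\,|\Theta v|\ge14s^2$$
for large $C$. So the loop would not have stopped. ∎

### B.5 Concluding the upper bounds

**Proof of Theorem 1.** The query count follows from Lemmas 2, 3 and 5. Write $Y'=\Theta+\Xi'$. The rescaled error matrix is $\Xi'P_U-\Theta(I-P_U)$.

Let $\Pi'$ project onto the row space of $\Theta(I-P_U)$, which has dimension at most $k$. By Lemma 6,
$$\sum_p\|\Theta(I-P_U)e_p\|_*^2=\sum_p\max_{x\in\mathcal K}\big\langle(I-P_U)\Theta^\top x,\Pi'e_p\big\rangle^2\le O(LR^2)\sum_p|\Pi'e_p|^2=O(kLR^2).$$
Since $\Xi'$ is independent of $U$, (1) gives, with high probability,
$$\sum_p\|\Xi'P_Ue_p\|_*^2\le2d\,\|\Xi'P_U\|_F^2\lesssim kd^2 .$$
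Divide by $nM$. ∎

**Proof of Theorem 2.** Condition on the data from layers after $h$. By Definition 1, layer $h$ is an instance of the estimation problem. Let $e_{p,h}$ be the largest value of $|\hat Q_p-R_p-\mathbb P_p\hat V_p|$ on that layer. Theorem 1, with confidence $\delta/H$, gives $\frac1M\sum_pe_{p,h}\le\tilde O(H\sqrt{D_+/n})$.

Clipping does not increase the distance to a true value function. So backward induction bounds both $|\hat V_p-V_p^\star|$ and $|\hat V_p-V_p^{\pi_p}|$ by $\sum_he_{p,h}$. Hence $\mathrm{Err}\le\tilde O(H^2\sqrt{D_+/n})$ after $\tilde O(Hn)$ rounds. Take $n=\tilde O(H^4D_+/\epsilon^2)+d$. ∎

**Proof of Theorem 3.** All confidence statements below hold jointly with probability $1-1/(MT)$. We apply Theorem 1 to the set $\{(x-x')/2:x,x'\in\Phi\}$, at two rounds per query. Write $\theta_p=w_pb$ with $\|b\|_*=1$ in the resulting norm. Then player $p$ loses at most $2|w_p|$ per round. Let $e_n^2=\tilde O(MD_+/n)$ be the bound of Theorem 1 on $\sum_p\|\hat\theta_p-\theta_p\|_*^2$.

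*Stage 1.* Run Algorithm 1 with $n=d,2d,4d,\dots$ until $\sum_p\|\hat\theta_p\|_*^2\ge25e_n^2$. The first run costs regret $\tilde O(Md)$. If run $n$ does not stop the stage, then $|w|\le6e_n$. The next run therefore costs $\tilde O(n\sqrt M e_n)\le\tilde O(M\sqrt{D_+T})$.

On stopping, choose $\hat w$ and $\hat b$ with $\|\hat b\|_*=1$ and $\sum_p\|\hat w_p\hat b-\hat\theta_p\|_*^2\le e_n^2$. The true pair shows that this is possible. Choose $z=(x-x')/2$ with $\langle z,\hat b\rangle=1$. The triangle inequality gives
$$|\hat w|\ge4e_n,\qquad|\hat w-\langle z,b\rangle w|\le2e_n,\qquad|w|\le|\hat w|+2e_n .$$
Hence $|\langle z,b\rangle|\ge1/3$.

*Stage 2.* Each player alternates between $x$ and $x'$. Whenever the number of rounds in this stage is a power of two, it checks whether a Hoeffding interval determines the sign of $w_p\langle z,b\rangle$, and stops if so. This costs $\tilde O(\min(T|w_p|,1/|w_p|))\le\tilde O(\sqrt T)$ per player.

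*Stage 3.* Players who stop at the same time with the same sign form a group, so there are $O(\ln T)$ groups. The members of a group have the same optimal action. A group of $M'$ players runs phased elimination on a $1/(MT)$-net of $\Phi$, taken in the norm with unit ball $\mathrm{conv}(\pm\Phi)$. The net has log-cardinality $\tilde O(d)$.

Phase $\ell$ lasts $2^\ell$ rounds. In it, all members draw actions independently from a G-optimal design on the surviving actions. The pooled estimator, formed with the design's covariance, is unbiased for the mean reward under the group's average parameter $\bar\theta$. Its summands have variance and range $O(d)$. By Bernstein's inequality, the actions that survive phase $\ell$ have gap $\tilde O\big(\min(1,d/\sqrt{M'2^\ell})\big)$ under $\bar\theta$. The group's expected regret in a round is $M'$ times the expected gap under $\bar\theta$. Summing over phases gives $\tilde O(M'+d\sqrt{M'T})$. Adding the three stages proves the theorem. ∎

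## Appendix C. Proof of the Lower Bounds

It suffices to treat bandits with rewards $\pm1$. For $H>1$, place the bandit in the last layer, after single-state layers with constant features and zero reward. The regret bound follows from the error bound, because each player can output a uniformly random past action. We bound the error under a prior, so we may assume that the algorithm is deterministic.

### C.1 The outer terms

Let $\Phi=\{\pm1\}^m$, and let $\theta$ be uniform on $\{\pm\Delta\}^m$, where $\Delta$ is a small constant times $\min(1/m,1/\sqrt q)$. Flipping one coordinate of $\theta$ changes the law of $q$ adaptive queries by KL divergence $O(q\Delta^2)$. By Assouad's lemma, the expected error is $\Omega(m\Delta)=\Omega(\min(1,m/\sqrt q))$.

Independent parameters with $m=k$ and $q=T$ give the term $k^2$. Next, split the players into $k$ nearly equal groups, with one independent parameter per group. Taking $m=d$ and $q=2MT/k$ gives the term $kd^2/M$.

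### C.2 Construction for the middle term

We may assume that
$$M\ge d^{3/2},\qquad k\le\sqrt d,\qquad\sqrt d\ge4L,$$
since otherwise the middle term is $\lesssim$ one of the outer terms. We count each final recommendation as one more query, which replaces $T$ by $T+1$. Set
$$N=\lceil e^{\sqrt d}\rceil,\qquad s=\lfloor\sqrt d\rfloor,\qquad c=\frac L{\sqrt d},\qquad\rho^2=L^{-C}\min\Big\{1,\frac{kd^{5/4}}{T\sqrt M}\Big\}.$$
Let $\mathcal X$ consist of $N$ independent $N(0,I/d)$ vectors, called *arms*, and let $\Phi=\pm\mathcal X$. A query of $-x$ is equivalent to a query of $x$. Draw $b_1,\dots,b_k$ independently and uniformly from $\mathcal X$. Each player independently receives a hidden uniform label $(j,\sigma)\in[k]\times\{\pm1\}$, and its parameter is $\sigma\rho\,b_j$.

**Lemma 7.** With probability at least $3/4$, the set $\mathcal X$ has the following properties.

1. Every arm has $\frac12\le|x|^2\le2$.
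2. For every $\Sigma\succeq0$, fewer than $s$ arms have $x^\top\Sigma x>25\operatorname{tr}(\Sigma)/s$.

*Proof.* Item 1 fails with probability at most $2Ne^{-\Omega(d)}$. The matrix formed by $s$ given arms has norm at most $1+\sqrt{s/d}+\sqrt6\le5$, except with probability $e^{-3d}$. There are at most $N^s\le e^{2d}$ such matrices. So any $s$ arms satisfy $\sum x^\top\Sigma x\le25\operatorname{tr}\Sigma$. ∎

**Proof outline.** We show that, with probability $3/4$, no query $x$ has $|\langle x,b_j\rangle|>c$ for any $j$. We work in a *clipped model*, in which the mean reward is $\sigma\rho\,\psi(\langle x,b_j\rangle)$ and $\psi$ clips to $[-c,c]$. The two models can be coupled to agree until the first such query, so the event has the same probability in both. Section C.3 bounds the gradient of the log-likelihood in the direction of almost every arm. Section C.4 deduces the claim for a Gaussian $b_1$. Section C.5 returns to $b_1\in\mathcal X$.

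### C.3 The likelihood and its gradient

Fix $\mathcal X$ as in Lemma 7, fix $b_2,\dots,b_k$, and let $b=b_1\in\mathbb R^d$ be arbitrary. Call an event *likely* if it fails with probability at most $e^{-L^3}$. Put $\beta=\rho\sqrt{T/d}$ and $\kappa=\rho^2\beta^2/k^2$. Our assumptions give
$$\beta\le L^{-C/2},\qquad\kappa MT\le L^{-2C}d^{3/2}. \tag{7}$$

Number the queries $t=1,\dots,MT$, with arms $x_t$ and rewards $y_t$. Write $\nu^{j\sigma}_t=\sigma\rho\,\psi(\langle x_t,b_j\rangle)$. After averaging over the labels, the conditional mean of $y_t$ given the past is
$$\mu_t(b)=\sum_{j,\sigma}\pi_t^{j\sigma}\nu_t^{j\sigma},\qquad\pi_t^{j\sigma}\propto\ell_t^{j\sigma}=\prod_\tau\big(1+y_\tau\nu_\tau^{j\sigma}\big),$$
where $\tau$ runs over the earlier queries of the same player. Note that $|\mu_t|\le\rho c$. Define the likelihood ratio against $b=0$ and its logarithmic gradient:
$$\mathcal L_t(b)=\prod_{\tau\le t}\frac{1+y_\tau\mu_\tau(b)}{1+y_\tau\mu_\tau(0)},\qquad Z_t=\nabla\ln\mathcal L_t(b)=\sum_{\tau\le t}\frac{y_\tau\nabla\mu_\tau}{1+y_\tau\mu_\tau}.$$
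We take $\psi'$ to be the indicator of $(-c,c)$, so the gradient formula holds for almost every $b$. For every $b$, the sum defining $Z_t$ is a martingale. Finally, let $V_t(x)=\sum_{\tau\le t}\langle x,x_\tau\rangle^2$.

**Lemma 8.** It is likely that $\mathcal L_{MT}(b)\le N^{1/4}$ and that, for all $t$ and all arms $x$,
$$|\nabla\mu_t|^2\lesssim\kappa,\qquad\sum_{\tau\le t}\langle x,\nabla\mu_\tau\rangle^2\lesssim\kappa\big(V_t(x)+T\sqrt d\big).$$

*Proof.* Each $\ln\ell_t^{j\sigma}$ is a sum of at most $T$ terms of size $O(\rho c)$ with conditional means $O(\rho^2c^2)$. By (F2), it is likely that all $|\ell_t^{j\sigma}-1|\lesssim\beta$. On this event,
$$\pi_t^{1\sigma}=O(1/k),\qquad|\pi_t^{1+}-\pi_t^{1-}|\lesssim\beta/k .$$

Write $\mu_t=\rho\sum_j\psi(\langle x_t,b_j\rangle)(\ell_t^{j+}-\ell_t^{j-})\big/\sum_{j,\sigma}\ell_t^{j\sigma}$. Each of the $k$ terms is $\lesssim\rho c\beta/k$ in absolute value. Setting $b=0$ deletes the first term and changes the denominator by a relative amount $\lesssim\beta/k$. Hence $(\mu_t(b)-\mu_t(0))^2\lesssim\kappa/d$.

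By $\ln(1+u)\le u$, the $t$-th term of $\ln\mathcal L_{MT}$ is at most $y_t(\mu_t(b)-\mu_t(0))/(1+y_t\mu_t(0))$. This has size $\lesssim\sqrt{\kappa/d}$ and conditional mean $\lesssim\kappa/d$. By (F2) and (7), it is likely that $\ln\mathcal L_{MT}\le\sqrt d/4$.

For the gradient, we compute
$$\nabla\mu_t=\rho\sum_\sigma\sigma\pi_t^{1\sigma}\Big[\psi'(\langle x_t,b\rangle)x_t+(\nu_t^{1\sigma}-\mu_t)g_t^\sigma\Big],\qquad g_t^\sigma=\sum_\tau\frac{y_\tau\psi'(\langle x_\tau,b\rangle)}{1+y_\tau\nu_\tau^{1\sigma}}\,x_\tau,$$
where $\tau$ again runs over the same player's earlier queries. So for every vector $x$,
$$\langle x,\nabla\mu_t\rangle^2\lesssim\kappa\Big(\langle x,x_t\rangle^2+\frac1T\sum_\sigma\langle x,g_t^\sigma\rangle^2\Big). \tag{8}$$

Split $g_t^\sigma$ into a drift and a martingale. Its coefficients are bounded by $2$, and their conditional means are at most $3\rho c\le T^{-1/2}$ in absolute value. By Cauchy–Schwarz, the squared inner product of $x$ with the drift is at most that player's share of $V_t(x)$. By (F2), it is likely that all martingale parts have norm at most $B/2$, where $B=L^3\sqrt T$. Together with (8), this gives $|\nabla\mu_t|^2\lesssim\kappa$.

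Now fix an arm $x$, a sign $\sigma$ and $i\le T$. Let $\xi_{p,t}$ be the inner product of $x$ with player $p$'s martingale part, frozen after that player's $i$-th query. Only one player moves at each $t$. So by Hoeffding's lemma,
$$\prod_p\cosh(\xi_{p,t}/B)\cdot\exp\big(-2V_t(x)/B^2\big)$$
is a supermartingale. Apply Ville's inequality with a union bound over $x,\sigma,i$, and use $\ln\cosh u\ge u^2/4$ for $|u|\le1$. It is then likely that, for all $t,x,\sigma,i$,
$$\sum_p\xi_{p,t}^2\lesssim V_t(x)+T\ln N .$$
Summing (8) over time, with the terms grouped by $i$, proves the last claim. ∎

Call an arm *light at time $t$* if $V_t(x)\le50MT/s$. By Lemma 7, fewer than $s$ arms ever cease to be light.

**Lemma 9.** It is likely that $|\langle x,Z_t\rangle|\le\sqrt d$ for every $t$ and every arm $x$ that is light at time $t$.

*Proof.* A union bound over all arms would be too costly, so we track only the arms that are well aligned with $Z_t$. By Lemma 8 and (F2), it is likely that $\max_t|Z_t|\le B_1$ for some fixed $B_1\lesssim\sqrt{\kappa MT}$. By Lemma 7, at each time fewer than $s$ arms then have $|\langle x,Z_t\rangle|>5B_1/\sqrt s$.

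Since $M\ge d$, Lemma 8 gives $\sum_{\tau\le t}\langle x,\nabla\mu_\tau\rangle^2\lesssim\kappa MT/s$ for light arms. For each time $\tau$, take the $s$ arms with the largest $|\langle x,Z_\tau\rangle|$. As $b$ is fixed, these arms are determined at time $\tau$. Apply (F2) to $\langle x,Z_t-Z_\tau\rangle$ for each of these $MTs$ choices. It is likely that all of these differences stay $\lesssim\sqrt{\kappa MT/s}$ in absolute value for as long as $x$ is light.

Now let $x$ be light at time $t$ with $|\langle x,Z_t\rangle|>5B_1/\sqrt s$. Let $\tau$ be the start of its current run above this threshold. Then $x$ is one of the arms chosen at time $\tau$, and $|\langle x,Z_\tau\rangle|$ exceeds the threshold by at most one increment, which is $\lesssim\sqrt\kappa$. So $|\langle x,Z_t\rangle|\lesssim\sqrt{\kappa MT/s}$ for every light arm. By (7), this is at most $\sqrt d$ for large $C$. ∎

### C.4 A Gaussian direction stays hidden

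Let $\mathcal G$ be the event that $\mathcal L_{MT}(b)\le N^{1/4}$ and $|\langle x_t,b\rangle|\le c$ for all $t$.

**Lemma 10.** If $b\sim N(0,I/d)$, then $\Pr(\mathcal G)\ge1-2e^{-L}$.

*Proof.* Let $\hat x$ be any arm determined by the first $t$ observations. If $\hat x$ is light at time $t$, put
$$X=\frac{\sqrt d\,\langle\hat x,b\rangle}{|\hat x|},\qquad X'=\frac{\langle\hat x,Z_t\rangle}{\sqrt d\,|\hat x|}.$$
Otherwise put $X=X'=0$. Given these observations, $b$ has density proportional to $e^{-d|b|^2/2}\mathcal L_t(b)$, and $\mathcal L_t$ is bounded and Lipschitz. Let $q=\lceil L\rceil$. Integration by parts in the direction $\hat x$ (Stein's identity) gives
$$\mathbb EX^{2q}=(2q-1)\,\mathbb EX^{2q-2}+\mathbb E\big[X'X^{2q-1}\big].$$
By Hölder's inequality, $\|X\|_{2q}\le\sqrt{2q}+\|X'\|_{2q}$.

By Lemma 9, $|X'|\le\sqrt2$ except with probability $e^{-L^3}$, and always $|X'|=O(MT^2)$. So $\|X'\|_{2q}\le2$. Markov's inequality now shows that
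$$\Pr\big(\hat x\text{ is light at time }t\text{ and }|\langle\hat x,b\rangle|>c\big)\le\Pr\big(|X|>L/\sqrt2\big)\le e^{-2L}.$$

Apply this at time $t-1$ to $x_t$, and to each of the fewer than $s$ arms that cease to be light at time $t$. All of these are determined by the first $t-1$ observations. Every queried arm is either light just before its query or ceased to be light earlier, so every query is covered. A union bound over $MT(s+1)$ choices, together with Lemma 8, finishes the proof. ∎

### C.5 Concluding the proof of Theorem 4

The algorithm knows $\mathcal X$, so we need a comparison between the two priors that holds for all transcripts at once. Fix the indices of $b_2,\dots,b_k$ and a full transcript of players, arm indices and rewards. There are at most $(2MN)^{MT+k}$ choices.

For each choice, the function $f(b)=\mathcal L_{MT}(b)\mathbf 1_{\mathcal G}(b)$ takes values in $[0,N^{1/4}]$ and depends on at most $MT+k$ arms. Condition on those arms and apply Hoeffding's inequality to the others. Except with probability $\exp(-N^{1/4})$,
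$$\frac1N\sum_{x\in\mathcal X}f(x)\ \ge\ \mathbb E_{b\sim N(0,I/d)}f(b)-2N^{-1/8}. \tag{9}$$
Since $N\ge e^{4L}$, a union bound shows that some $\mathcal X$ satisfies both Lemma 7 and (9) for all choices. Fix this $\mathcal X$. It does not depend on the algorithm.

For each $b$, the probability of $\mathcal G$ is the expectation of $f(b)$ under the transcript law for $b_1=0$. Taking this expectation in (9) and using Lemma 10, we find that for $b_1$ uniform on $\mathcal X$,
$$\Pr(\mathcal G)\ge1-2e^{-L}-2N^{-1/8}\ge1-\frac1{4k}.$$
The same argument applies to each $b_j$. So with probability at least $3/4$, every query and every recommendation $x$ satisfies $|\langle x,b_j\rangle|\le c$ for all $j$. By the coupling, this also holds in the true model.

On this event every player's recommendation has value at most $\rho c\le\rho/4$, while its best action has value at least $\rho|b_j|^2\ge\rho/2$. Hence
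$$\mathbb E[\mathrm{Err}]\ge\frac{3\rho}{16}=\tilde\Omega\Big(\min\Big\{1,\sqrt{\frac{kd^{5/4}}{T\sqrt M}}\Big\}\Big).$$
Together with Section C.1, this proves Theorem 4. ∎
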